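\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbz}{\mathbb Z}
\newcommand{\bbs}{\mathbb S}
\newcommand{\bbf}{\mathbb F}
\newcommand{\E}{\mathbf E}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{\bf Minimax rates for computerized tomography with lattice directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a function on $\bbr^d$ with Sobolev smoothness $\beta$ from $n$ noisy
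values of its Radon transform, taken in the directions of the integer vectors of the cube $[-m,m]^d$.
We show that the minimax robust quadratic risk is of order $K^{-2\beta}$, where $K$ is the least of
$n^{1/(2\beta+2d-1)}$, $m(\ln n)^{1/(d-1)}$ and $m^{d/(d-1)}$, and we construct a linear estimator
which attains it. The main tool is a sharp sampling inequality: restricting spherical polynomials
of degree $D$ to these directions has a condition number whose logarithm is of order $(D/m)^{d-1}$,
from $D$ of order $m$ up to the order at which uniqueness fails. Its proof uses the $p$-adic
determinant method.
\end{abstract}

\section{Introduction}

We work with the tomographic regression model
\begin{equation}\label{model}
y_{\nu,l}=R(S)(\nu,s_{\nu,l})+\xi_{\nu,l},\qquad \nu\in V_m,\quad 1\le l\le q .
\end{equation}
Here $S$ is an unknown real function supported in the unit ball of $\bbr^d$, $d\ge2$, and
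$R(S)(\nu,s)$ is its integral over the hyperplane $\{x:x\cdot\nu=s\}$. The offsets $s_{\nu,l}$ are
equally spaced, and $\nu$ runs over the set of \emph{lattice directions}
\[
V_m=\bigl\{\,j/|j|\;:\;j\in\{-m,\dots,m\}^d,\ j\ne0\,\bigr\}.
\]
With $M=\operatorname{card}V_m$, the number of observations is $n=Mq$. The errors are i.i.d., and
their law $\mathbf p$ belongs to the family $\mathcal P$ of all centered laws with variance at most
$\sigma^2$, for a fixed $\sigma>0$. An estimator $\wh S$ is judged by its robust risk
\[
\cR^*(\wh S,S)=\sup_{\mathbf p\in\mathcal P}\E_{\mathbf p}\|\wh S-S\|^2,
\]
where $\|\cdot\|$ is the norm of $L_2(\bbr^d)$.

This is the design of Fourdrinier and Pergamenshchikov \cite{FP}. They use the projection in the
direction $j/|j|$ to estimate the $j$th Fourier coefficient of $S$, and they prove sharp oracle
inequalities for a selection among weighted Fourier sums with frequencies in $\{-m,\dots,m\}^d$.
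The design thus spends about $m^d$ directions to reach the frequency $m$, whereas as many well spread
directions would allow the frequency $m^{d/(d-1)}$. We ask \emph{how much of this surplus can be
recovered from noisy data}, that is, what the minimax risk in \eqref{model} is.

For white noise observations and for well spread designs, the optimal rate over classes of
smoothness $\beta$ is $n^{-2\beta/(2\beta+2d-1)}$; see Korostelev and Tsybakov \cite{KT} and
Kerkyacharian, Le Pennec and Picard \cite{KLP}. For exact projections in finitely many directions,
Logan \cite{Lo} and Louis \cite{Lou} related the resolution to the least degree of a form
(a homogeneous polynomial) which vanishes at all the directions; see also \cite[Chapter III]{Na},
and Stefanov \cite{St} for equally spaced angles. Lattice directions are the basis of the Mojette
transform \cite{Ch} and of the torus tomography of Ilmavirta, Koskela and Railo \cite{IKR}.
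Recently Salo, Meaney, Koskela and Railo \cite{SMKR} extracted from such planar data the Fourier
coefficients at all multiples of the vectors $j$. These works do not determine how much resolution
beyond $m$ can be obtained from $V_m$ in the presence of noise. The difficulty is that $V_m$ has
holes of size $1/m$, so that sampling inequalities based on the mesh size, such as those of
Mhaskar, Narcowich and Ward \cite{MNW}, stop at degrees of order $m$.

We show that for all $\beta>1/2$ and all $q\ge m\ge1$ the minimax risk is of order
\begin{equation}\label{rate}
n^{-\frac{2\beta}{2\beta+2d-1}}
\;+\;m^{-2\beta}(\ln n)^{-\frac{2\beta}{d-1}}
\;+\;m^{-\frac{2\beta d}{d-1}} .
\end{equation}
So the whole surplus can be recovered, but only when $\ln n$ is at least of order $m$. For $d\ge3$
the middle term is larger than the size of the holes suggests. The reason is arithmetic: the
directions of $V_m$ near a coordinate axis lie on an algebraic cone of unusually small degree.

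The proof rests on an analogue for $V_m$ of the inequality of Coppersmith and Rivlin \cite{CR} for
equally spaced points. It draws on three known ideas. The divisibility of interpolation determinants
comes from the determinant method of Heath-Brown \cite{HB} in Salberger's global form \cite{Sa};
see also \cite{CCDN}. The reduction of a box of lattice points modulo one prime, and the exponent
$d/(d-1)$, appear in the work of B\'ar\'any, Harcos, Pach and Tardos \cite{BHPT} on coverings by
subspaces. The passage from local Remez inequalities to a global bound is in the spirit of
Kovrijkine \cite{Ko}. The determinant method normally serves to show that a determinant vanishes.
Here it is used to bound a least singular value from below.

Section~\ref{sec:est} gives the conditions and the estimator, and Section~\ref{sec:main} states the
results. Section~\ref{sec:prop} develops the polynomial inequalities for $V_m$. The theorems are
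proved in Section~\ref{sec:proofs}, and the auxiliary lemmas in the Appendix.

\section{Estimation procedure}\label{sec:est}

The offsets in \eqref{model} are
\[
s_{\nu,l}=-L_\nu+l\,h_\nu,\qquad h_\nu=2L_\nu/q ,
\]
where the $L_\nu\in[1,2]$ are arbitrary known numbers, and we assume that $q\ge m$. This includes
the designs of \cite{FP}, with the support radius scaled to one.

Write $\wt S(z)=\int S(x)e^{-ix\cdot z}\dd x$ and
$\|S\|_\beta^2=(2\pi)^{-d}\int(1+|z|^2)^\beta|\wt S(z)|^2\dd z$. For a fixed $\beta>1/2$, let
$W_\beta$ be the set of real functions $S$ supported in the unit ball with $\|S\|_\beta\le1$.
By Lemma~\ref{L:radon}, each $R(S)(\nu,\cdot)$ has a continuous version, which is the one used in
\eqref{model}.

The letters $c,C$ denote positive constants which may change from line to line. In statements on
polynomials and lattices they depend only on $d$; elsewhere they may also depend on $\beta$ and
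$\sigma$. They never depend on $m$, $q$ or $(L_\nu)$. Let $\bbs$ be the unit sphere of $\bbr^d$,
with the uniform probability measure $\mathrm d\omega$. For $\omega\in\bbs$ and $t\ge0$,
\begin{equation}\label{count}
c\,m^d\le M\le(3m)^d,\qquad
\operatorname{card}\{\nu\in V_m:\operatorname{dist}(\nu,\bbr\omega)\le t\}\le Cm(1+mt)^{d-1}.
\end{equation}
Indeed, primitive vectors have positive density, and the unit cubes centered at the vectors $j$
relevant to the second bound lie in a cylinder of length $Cm$ and radius $C(1+mt)$.

Let $\Pi_D$ be the space of restrictions to $\bbs$ of real polynomials of degree at most $D$, so that
$\dim\Pi_D\le CD^{d-1}$ for $D\ge1$. Put
\[
\|F\|_\bbs^2=\int_\bbs|F|^2\dd\omega,\qquad
\|F\|_V^2=\frac1M\sum_{\nu\in V_m}|F(\nu)|^2 .
\]
The \emph{Gram operator} $G_D$ is the symmetric operator on $\Pi_D$ with
$\langle G_DF,F\rangle_\bbs=\|F\|_V^2$.

We estimate $\wt S$ on one sphere at a time. For $\rho\ge0$ let $f_\rho(\omega)=\wt S(\rho\omega)$.
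Its value at $\nu\in V_m$ is estimated by
\[
Y_\rho(\nu)=h_\nu\sum_{l=1}^q y_{\nu,l}\,e^{-i\rho s_{\nu,l}} .
\]
Given $D\ge1$ such that $G_D$ is invertible, let $\wh f_\rho$ minimize $\|Y_\rho-F\|_V$ over
$F\in\Pi_D+i\Pi_D$, and set
\begin{equation}\label{estimator}
\wh S_D(x)=(2\pi)^{-d}\operatorname{Re}\int_{|z|\le D/8}\wh f_{|z|}(z/|z|)\,e^{ix\cdot z}\dd z .
\end{equation}
We also put $\wh S_0=0$. The degree $D$ will be a small multiple of
\begin{equation}\label{K}
K=\min\bigl\{\,n^{1/\gamma},\ m(\ln n)^{1/(d-1)},\ m^{d/(d-1)}\,\bigr\},
\qquad \gamma=2\beta+2d-1 .
\end{equation}
Note that $K^{-2\beta}$ has the order \eqref{rate}.

\section{Main results}\label{sec:main}

We begin with the minimax risk.

\begin{theorem}\label{T:rate}
Let $d\ge2$, $\beta>1/2$ and $\sigma>0$. There are constants $c,C,\ve>0$ such that, for all
$q\ge m\ge1$ and for $D=\lfloor\ve K\rfloor$, the estimator $\wh S_D$ is well defined and
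\[
c\,K^{-2\beta}\le\inf_{\wh S}\sup_{S\in W_\beta}\cR^*(\wh S,S)
\le\sup_{S\in W_\beta}\cR^*(\wh S_D,S)\le C\,K^{-2\beta}.
\]
The infimum is over all estimators, and the lower bound holds already for $\mathcal N(0,\sigma^2)$ errors.
\end{theorem}

The second term in \eqref{K} is at most the third exactly when $\ln n\le m$. This gives at once the
following criterion.

\begin{corollary}
Along a sequence of designs with $q\ge m$ and $n\to\infty$, the minimax risk has the classical order
$n^{-2\beta/\gamma}$ if and only if
\[
\liminf\; m\,(\ln n)^{1/(d-1)}\,n^{-1/\gamma}>0 .
\]
\end{corollary}

The next result describes the spectrum of the Gram operator.

\begin{theorem}\label{T:gram}
There are constants $c_*,c,C>0$, depending only on $d$, with the following properties. Let
$1\le D\le c_*m^{d/(d-1)}$ and $\tau=(D/m)^{d-1}$. Then
\begin{equation}\label{lmin}
c\,e^{-C\tau}\le\min_{F\in\Pi_D\setminus\{0\}}\frac{\|F\|_V^2}{\|F\|_\bbs^2}\le C\,e^{-c\tau},
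\end{equation}
and, counting multiplicities,
\begin{equation}\label{few}
\operatorname{card}\{\text{eigenvalues of $G_D$ less than $c$}\}\le C\,\frac{\tau}{m}\,\dim\Pi_D .
\end{equation}
On the other hand, $G_D$ is singular for $D\ge Cm^{d/(d-1)}$.
\end{theorem}

\begin{remark}\label{R:FP}
The estimators of \cite{FP} are trigonometric polynomials on $[-1,1]^d$ with frequencies in
$\{-m,\dots,m\}^d$. Every estimator of this form has maximal risk at least $c\,m^{-2\beta}$ on
$W_\beta$ (see Section~\ref{sec:lower}). The estimator \eqref{estimator} improves on this by a power
of $\ln n$ in the second regime of \eqref{K}, and by a power of $m$ in the third. For $q$ of order
$m^d$, the case treated in \cite{FP} with unknown variance, the first regime applies. The remainder
term of the oracle inequalities is then at least of order $1/q$, that is $n^{-1/2}$, and it exceeds
the minimax risk when $\beta>d-1/2$. Our degree $D$ depends on $\beta$; we do not address
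adaptation or exact constants.
\end{remark}

\section{Properties of the lattice directions}\label{sec:prop}

Let $H_k$ be the space of real forms of degree $k$ in $d$ variables. For a polynomial $P$, let
$|P|_2$ be the Euclidean norm of its coefficients and $|P|_\infty$ its maximum modulus on
$[-1,1]^d$. For polynomials of degree at most $k$, $k\ge1$, we use the classical inequalities
\begin{equation}\label{classical}
|P|_2\le C^k|P|_\infty,\qquad
|P|_\infty+\sum_i|\partial_iP|_\infty\le C^k|P|_2,\qquad
|P|_2\,|Q|_2\le C^k|PQ|_2 .
\end{equation}
The first is V.~Markov's coefficient bound applied in each variable, the second is immediate, and
the third is Gelfond's inequality \cite[Section 1.6]{BG}. By the first two, a form keeps half of its
maximum modulus on the unit ball within distance $C^{-k}$ of a maximum point. Hence its $L_2$ norms
on the unit sphere and on the unit ball are at least $C^{-k}$ times that maximum.

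We start with a Remez inequality for grids which may have only $C\dim H_k$ points.

\begin{proposition}\label{P:box}
Let $k\ge1$ and let $\mu_1,\dots,\mu_d\in\{1,2,4,\dots\}$ satisfy
$\prod_i\min(\mu_i,k)\ge8^dk^{d-1}$. Put
\[
\Gamma_\mu=\{(x_1/\mu_1,\dots,x_d/\mu_d):x\in\bbz^d,\ |x_i|\le\mu_i\}.
\]
Then $|P|_\infty\le C^k\max_{\Gamma_\mu}|P|$ for every $P\in H_k$.
\end{proposition}

\begin{proof}
Take a prime $p$ with $2k<p\le4k$. The largest powers of two not exceeding $\min(\mu_i,k)$ have
product at least $p^{d-1}$. Halving them one at a time, we find powers of two
$1\le a_i\le\min(\mu_i,k)$ with
\begin{equation}\label{ai}
p^{d-1}\le a_1\cdots a_d<2p^{d-1}.
\end{equation}
Then $\Gamma_a\subset\Gamma_\mu$. Let $X=\{x\in\bbz^d:|x_i|\le a_i\}$.

We claim that no nonzero element of $H_{2k}$ vanishes on $X$. Let $w\in\bbf_p^d\setminus\{0\}$.
There are more than $p^{d-1}$ integer points with $0\le x_i\le a_i$, so two of them have the same
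image in $\bbf_p^d/\bbf_pw$. Their difference belongs to $X$ and, as $a_i<p$, it reduces to a nonzero
multiple of $w$. If a nonzero element of $H_{2k}$ vanished on $X$, so would one with coprime integer
coefficients, because the conditions are rational. Its reduction modulo $p$ would be a nonzero
polynomial of degree less than $p$ vanishing on all of $\bbf_p^d$, which is impossible.

Hence, with $N=\dim H_{2k}$, there are $x^{(1)},\dots,x^{(N)}\in X$ such that
$\Delta=\det\bigl((x^{(l)})^\alpha\bigr)_{l\le N,\,|\alpha|=2k}\ne0$. Let $U$ be the matrix of the
same monomials at the corresponding points of $\Gamma_a$. By symmetry $\sum_\alpha\alpha_i=2kN/d$ for
each $i$. Lemma~\ref{L:det} and \eqref{ai} give
\begin{equation}\label{detU}
\ln|\det U|=\ln|\Delta|-\frac{2kN}{d}\ln(a_1\cdots a_d)\ge-CkN,
\end{equation}
since the two terms $\frac{d-1}{d}\,2kN\ln k$ cancel.

Now let $P\in H_k$, $|P|_2=1$, and $\delta=\max_{\Gamma_a}|P|$. View $U$ as the evaluation map from
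$(H_{2k},|\cdot|_2)$ to $\bbr^N$. By \eqref{classical}, for every $Q\in H_k$,
\[
|U(PQ)|\le\sqrt N\,\delta\,|Q|_\infty\le C^k\delta\,|PQ|_2 .
\]
The subspace $PH_k$ has dimension $N'=\dim H_k\ge2^{1-d}N$. Thus $N'$ singular values of $U$ are at
most $C^k\delta$. The others are at most $N\le C^k$, as the entries of $U$ lie in $[-1,1]$. It
follows that $|\det U|\le C^{kN}\delta^{N'}$, and \eqref{detU} yields $\delta\ge C^{-k}$.
\end{proof}

Next we transfer this inequality to a small cap. Fix $\omega\in\bbs$ and $0<r\le m$. Let $\pi$ be the
orthogonal projection on $\omega^\perp$, and consider the lattice
\[
\Lambda=\bigl\{(j\cdot\omega/m,\ \pi j/r):j\in\bbz^d\bigr\}\subset\bbr\times\omega^\perp ,
\]
of covolume $(mr^{d-1})^{-1}$. Let $\lambda_1\le\dots\le\lambda_d$ be its Euclidean successive minima.
They are continuous in $\omega$. Minkowski's second theorem and Mahler's transference theorem
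\cite[Chapter VIII]{Ca} give
\begin{equation}\label{mink}
\lambda_1\cdots\lambda_d\le\frac{C}{mr^{d-1}},\qquad
\lambda_d\,\min_{a\in\bbz^d\setminus\{0\}}\bigl|(m\,a\cdot\omega,\ r\,\pi a)\bigr|\le C .
\end{equation}
For an integer $k\ge1$ define
\[
\Omega(r,k)=\Bigl\{\omega\in\bbs:\ \prod_{i=1}^d\min(\lambda_i^{-1},k)\ge(64d)^dk^{d-1}\Bigr\}.
\]

\begin{proposition}\label{P:cap}
There is $C_1\ge1$ with the following property. If $\omega\in\Omega(r,k)$ and $g$ is a real
polynomial of degree at most $k$ on $\omega^\perp$, then at least $C_1^{-k}mr^{d-1}$ elements of
$V_m$ have the form
\[
\nu=\frac{\omega+y}{|\omega+y|},\qquad y\in\omega^\perp,\quad |y|\le\frac{C_1r}{m},\quad
|g(y)|\ge C_1^{-k}|g(0)| .
\]
\end{proposition}

\begin{proof}
Choose linearly independent $b_i\in\Lambda$ with $|b_i|=\lambda_i$. The definition of $\Omega(r,k)$
forces $\lambda_i^{-1}\ge(64d)^d$. Let $\mu_i$ be the largest power of two not exceeding
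$1/(d\lambda_i)$. Then
\begin{equation}\label{mu}
\prod_i\mu_i\ge c\,mr^{d-1},\qquad
\prod_i\min(\mu_i,2k+2)\ge32^dk^{d-1}\ge8^d(2k+2)^{d-1}.
\end{equation}
Put $Bz=\sum_iz_i\mu_ib_i$. The columns of $B$ have length at most $1/d$, and
$|\det B|\ge(mr^{d-1})^{-1}\prod_i\mu_i\ge c$. So $B[-1,1]^d$ lies in the unit ball and contains the
centered ball of radius $c$.

We may assume $g\ne0$. Let $P(t,u)=t^kg\bigl(ru/(mt)\bigr)$. This is a form of degree $k$ on
$\bbr\times\omega^\perp$. We normalize it to have maximum modulus $1$ on the unit ball, so that
$|g(0)|=|P(1,0)|\le1$. Writing $(t,u)=Bz$, define
\[
P_1(z)=z_1z_2\,t^kP(t,u)\in H_{2k+2}.
\]
By \eqref{classical}, $C^{-k}\le|P_1|_\infty\le1$. By \eqref{mu} and Proposition~\ref{P:box},
$|P_1|\ge2\delta$ at some point of $\Gamma_\mu$, where $\delta=C^{-k}$. By \eqref{classical} again,
$|P_1|\ge\delta$ at all points of the cube whose coordinates differ from those of this point by at
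most some $\delta_1=C^{-k}\le1$. This gives at least $\delta_1^d\prod_i\mu_i$ integer vectors $x$
with $|x_i|\le\mu_i$ and $|P_1(x_1/\mu_1,\dots,x_d/\mu_d)|\ge\delta$. All of them have $x_1x_2\ne0$.

The number of integer $x$ with $|x_i|\le\mu_i$, $x_1x_2\ne0$ and $\gcd(x)>l_0$ is at most
\[
\sum_{l>l_0}\frac{2\mu_1}{l}\,\frac{2\mu_2}{l}\prod_{i\ge3}3\mu_i\le\frac{3^d}{l_0}\prod_i\mu_i .
\]
Take $l_0=\lceil2\cdot3^d\delta_1^{-d}\rceil$. Then at least half of our vectors have
$\gcd(x)\le l_0$, and a line through the origin contains at most $2l_0$ of these. They therefore
determine at least $C^{-k}mr^{d-1}$ distinct lines.

For each such $x$, the point $(t,u)=\sum_ix_ib_i$ of $\Lambda$ lies in the unit ball. So
$j=mt\omega+ru$ is an integer vector with $|j|\le m$. Since $|t^kP(t,u)|\ge\delta$ and both factors
have modulus at most $1$, we have $|t|\ge\delta^{1/k}\ge c$ and $|P(t,u)|\ge\delta$. Thus
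$y=ru/(mt)$ satisfies $|y|\le Cr/m$ and $|g(y)|\ge\delta\ge\delta|g(0)|$. Finally,
$(\omega+y)/|\omega+y|=\pm j/|j|\in V_m$, and distinct lines give distinct directions.
\end{proof}

We now average over $\omega$.

\begin{proposition}\label{P:global}
There is $A_0\ge1$ such that, if $D\ge1$, $0<r\le m$ and $k\ge A_0Dr/m$, then
\begin{equation}\label{global}
\int_{\Omega(r,k)}F^2\dd\omega\le C^k\|F\|_V^2+\tfrac14\|F\|_\bbs^2\qquad\text{for all }F\in\Pi_D .
\end{equation}
\end{proposition}

\begin{proof}
The even and odd parts of $F$ are restrictions of forms of degree at most $D$. Since $V_m=-V_m$,
they are orthogonal for both norms. It is therefore enough to prove \eqref{global} for such a form,
with $1/8$ in place of $1/4$.

The eigenvalues of the spherical Laplacian on $\Pi_D$ have modulus at most $D(D+d-2)$. Together with
Euler's identity, this bounds the full gradient:
\[
\|\nabla F\|_\bbs^2\le\bigl(D^2+D(D+d-2)\bigr)\|F\|_\bbs^2\le dD^2\|F\|_\bbs^2 .
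\]
The partial derivatives are again forms, so $\|\nabla^lF\|_\bbs\le(\sqrt d\,D)^l\|F\|_\bbs$, with the
Euclidean norm on tensors. Set
\[
h=\frac{C_1r}{m},\qquad \theta=\frac{e\sqrt d\,Dh}{k},\qquad
E(\omega)=\sum_{l>k}\frac{h^l}{l!}\,|\nabla^lF(\omega)| .
\]
Choose $A_0$ so large that $\theta\le1/(4C_1)$. Then $Dh\le k$, and
$\|E\|_\bbs\le\sum_{l>k}\theta^l\|F\|_\bbs\le\theta^k\|F\|_\bbs$.

For $\omega\in\Omega(r,k)$, apply Proposition~\ref{P:cap} to the Taylor polynomial $g$ of degree $k$
of $y\mapsto F(\omega+y)$. Each direction $\nu$ obtained satisfies $|\nu-\omega|\le h$ and
\[
|F(\omega)|\le C_1^k\bigl(|F(\omega+y)|+E(\omega)\bigr)\le C_1^k\bigl(e^k|F(\nu)|+E(\omega)\bigr),
\]
because $|\omega+y|^D\le e^{Dh}$. Squaring and averaging over these directions, we get
\[
F(\omega)^2\le\frac{C^k}{mr^{d-1}}\sum_{\nu\in V_m,\ |\nu-\omega|\le h}F(\nu)^2+2C_1^{2k}E(\omega)^2 .
\]
Now integrate over $\Omega(r,k)$. A cap of radius $h$ has measure at most $C(r/m)^{d-1}$, so the first
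term contributes at most $C^km^{-d}M\|F\|_V^2$, where $M\le(3m)^d$. The second contributes at most
$2(C_1\theta)^{2k}\|F\|_\bbs^2\le\|F\|_\bbs^2/8$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{T:gram}}

\emph{The lower bound in \eqref{lmin}.} Put $T=\max(1,D/m)$. For $c_*\le1$, the assumption
$1\le D\le c_*m^{d/(d-1)}$ implies $T^{d-1}\le\sqrt{c_*}\,m$. Set
\[
A=(64d)^d(2A_0)^{d-2},\qquad r=AT^{d-2},\qquad k=\lceil A_0Tr\rceil .
\]
Then $r\le k\le2A_0Tr$, and $r\le m$ if $c_*$ is small. We check that $\Omega(r,k)=\bbs$. The images
in $\Lambda$ of the standard basis have length at most $1/r$, so $\lambda_i^{-1}\ge r$ for all $i$. If
$\lambda_1^{-1}\ge k$, then
\[
\prod_i\min(\lambda_i^{-1},k)\ge k\,r^{d-1}\ge k\,r\Bigl(\frac{k}{2A_0T}\Bigr)^{d-2}=(64d)^dk^{d-1}.
\]
Otherwise, by \eqref{mink}, the same product equals
\[
\prod_i\lambda_i^{-1}\ge c\,mr^{d-1}\ge\frac{c\,m}{(2A_0T)^{d-1}}\,k^{d-1}\ge(64d)^dk^{d-1},
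\]
provided that $c_*$ is small enough. Proposition~\ref{P:global} now gives
$\frac34\|F\|_\bbs^2\le C^k\|F\|_V^2$. Since $k\le CT^{d-1}\le C(1+\tau)$, the lower bound follows.

\medskip
\emph{The bound \eqref{few}.} For $D\le m$ all the eigenvalues are bounded below by the previous
step. For $D>m$ take $r=m/D$ and the constant $k=\lceil\max(A_0,(64d)^d)\rceil$, and write
$\Omega=\Omega(r,k)$. If $\omega\notin\Omega$, then $\lambda_d>1/k$. By \eqref{mink}, there is a
nonzero $a\in\bbz^d$ with $|a|\le C/r$ and $|a\cdot\omega|\le C/m$. Consequently
\[
\int_{\bbs\setminus\Omega}\mathrm d\omega\le\sum_{0<|a|\le C/r}\frac{C}{m|a|}
\le\frac{C}{mr^{d-1}}=\frac{C\tau}{m}.
\]
Let $F_1,\dots,F_N$ be orthonormal eigenfunctions of $G_D$ with eigenvalues below a sufficiently
small constant. By \eqref{global}, $\int_{\bbs\setminus\Omega}F_i^2\dd\omega\ge1/2$. By rotation
invariance, the squares of an orthonormal basis of $\Pi_D$ add up to $\dim\Pi_D$ at each point.
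Hence $N/2\le C\tau m^{-1}\dim\Pi_D$.

\medskip
\emph{The upper bound in \eqref{lmin}.} Let $k=\lfloor\delta\tau\rfloor$, where $\delta\le1/2$ is a
small constant. If $k<d$, it suffices to take $F=1$. Suppose that $k\ge d$. Then
$1\le\tau\le m\le D$, so $N=\lfloor D/(2k)\rfloor\ge D/(4k)$. Take the form $Q$ in $d-1$ variables
and the number $t_k$ from Lemma~\ref{L:forms}(ii), and scale $Q$ to have maximum modulus $N^k$ on the
unit sphere. Write $\omega=(\cos\vartheta,\omega')$ with $0\le\vartheta\le\pi$, and put
\[
F(\omega)=Q(\omega')\Bigl(\frac{\sin N\vartheta}{N\sin\vartheta}\Bigr)^{2k}.
\]
This is a polynomial of degree at most $k+2k(N-1)\le D$. Integration over
$1/(2N)\le\vartheta\le1/N$ gives $\|F\|_\bbs^2\ge C^{-k}N^{1-d}$.

On the other hand, $|F(\omega)|\le(N|\omega'|)^{-k}$, and $F(\nu)=0$ for $\nu\in V_m$ with
$|\nu'|\le t_k$. Moreover $mt_k\ge c$ and $Nt_k\ge\delta^{-1/(d-1)}/(16d^2)\ge1$. Splitting $V_m$
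dyadically in $|\nu'|$ and using \eqref{count}, we obtain
\[
\|F\|_V^2\le C\sum_{l\ge0}(2^lt_k)^{d-1}(2^lNt_k)^{-2k}\le CN^{1-d}(Nt_k)^{-k}.
\]
For $\delta$ small enough, this yields $\|F\|_V^2\le e^{-k}\|F\|_\bbs^2$.

The last assertion of the theorem follows from Lemma~\ref{L:forms}(i). \qed

\subsection{Proof of Theorem \ref{T:rate}: the upper bound}

First let $1\le D\le\min(q,c_*m^{d/(d-1)})$ be arbitrary. Denote by $\mathcal A$ the least squares
map from functions on $V_m$, with the norm $\|\cdot\|_V$, to $\Pi_D+i\Pi_D$, with the norm
$\|\cdot\|_\bbs$. It reproduces polynomials of degree at most $D$, and
$\mathcal A\mathcal A^*=G_D^{-1}$. By Theorem~\ref{T:gram},
\begin{equation}\label{A}
\|\mathcal A\|^2\le Ce^{C\tau},\qquad
\operatorname{tr}G_D^{-1}\le CD^{d-1}\bigl(1+e^{C\tau}/m\bigr).
\end{equation}
Write $Y_\rho=f_\rho+b_\rho+\eta_\rho$ on $V_m$, where $b_\rho$ is the discretization error of
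Lemma~\ref{L:radon}. The variables $\eta_\rho(\nu)$, $\nu\in V_m$, are independent and centered, with
$\E|\eta_\rho(\nu)|^2\le16\sigma^2/q$. Therefore
\begin{equation}\label{var}
\E\|\mathcal A\eta_\rho\|_\bbs^2\le\frac{16\sigma^2}{n}\operatorname{tr}G_D^{-1}.
\end{equation}
Expanding the exponential in $f_\rho(\omega)=\int S(x)e^{-i\rho x\cdot\omega}\dd x$ up to order $D$,
we obtain a polynomial $P_\rho$ of degree at most $D$ such that, for $\rho\le D/8$,
\begin{equation}\label{taylor}
\max_\bbs|f_\rho-P_\rho|\le\frac{C\rho^{D+1}}{(D+1)!}\le Ce^{-D}.
\end{equation}
We have
$\wh f_\rho-f_\rho=(P_\rho-f_\rho)+\mathcal A(f_\rho-P_\rho)+\mathcal Ab_\rho+\mathcal A\eta_\rho$
and, by Plancherel's theorem,
\[
\E\|\wh S_D-S\|^2\le CD^{-2\beta}+CD^{d-1}\int_0^{D/8}\E\|\wh f_\rho-f_\rho\|_\bbs^2\dd\rho .
\]
Inserting \eqref{A}--\eqref{taylor} and Lemma~\ref{L:radon}, we find a constant $C_2$ such that, for
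all $S\in W_\beta$,
\begin{equation}\label{master}
D^{2\beta}\,\cR^*(\wh S_D,S)\le C\Bigl(1+\frac{D^\gamma}{n}\Bigr)
+Ce^{C_2\tau}\Bigl(D^{2\beta+d}e^{-2D}+\frac{D^\gamma}{nm}+\frac{D^{2\beta}}{q^{2\beta}}\Bigr).
\end{equation}

Now take $\ve=\min\{c_*,\,3^{-d},\,1/(\gamma(C_2+1))\}$ and $D=\lfloor\ve K\rfloor$. If $D=0$, then
$K<1/\ve$, and the risk of $\wh S_0$ is at most $1\le CK^{-2\beta}$. Let $D\ge1$. By \eqref{K},
\[
D\le c_*m^{d/(d-1)},\qquad D\le\ve n^{1/\gamma},\qquad \tau\le m,\qquad
e^{(C_2+1)\tau}\le n^{1/\gamma}.
\]
We bound the last three terms of \eqref{master}, and check on the way that $D\le q$.

For the first, $\tau^d\le\tau m^{d-1}=D^{d-1}$, so $e^{C_2\tau}D^{2\beta+d}e^{-2D}\le C$.
For the second, $D/m=\tau^{1/(d-1)}\le e^\tau$, so
\[
e^{C_2\tau}\frac{D^\gamma}{nm}\le e^{(C_2+1)\tau}\frac{D^{\gamma-1}}{n}\le1 .
\]
For the third, if $D\le m$, then $D\le q$ and $\tau\le1$, and the term is bounded. If $D>m$, then
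$M\le(3D)^d$. Since $\gamma>d+2$,
\[
\frac Dq=\frac{DM}{n}\le3^d\ve\,n^{(d+1)/\gamma-1}\le n^{-1/\gamma}.
\]
Thus $D\le q$ and, as $2\beta>1$, also $e^{C_2\tau}(D/q)^{2\beta}\le1$.

We conclude that $\cR^*(\wh S_D,S)\le CD^{-2\beta}\le CK^{-2\beta}$. \qed

\subsection{Proof of Theorem \ref{T:rate}: the lower bound}\label{sec:lower}

Let $\cR$ be the minimax risk over $W_\beta$ for $\mathcal N(0,\sigma^2)$ errors, and put
$I(\phi)=\sum_{\nu,l}R(\phi)(\nu,s_{\nu,l})^2$. Suppose that $\phi_1,\dots,\phi_N$ are orthogonal and
that all the sums $\sum_a\pm\phi_a$ belong to $W_\beta$. Assouad's argument gives
\begin{equation}\label{assouad}
\cR\ge\frac14\sum_a\|\phi_a\|^2\exp\bigl(-2I(\phi_a)/\sigma^2\bigr).
\end{equation}
Indeed, take independent uniform signs. Changing the sign of $\phi_a$ produces the Kullback divergence
$2I(\phi_a)/\sigma^2$. By \cite[Lemma 2.6]{Ts}, the sign of $\langle\wh S,\phi_a\rangle$ is then wrong
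with probability at least $\frac14\exp(-2I(\phi_a)/\sigma^2)$, and a wrong sign costs at least
$\|\phi_a\|^2$. We apply \eqref{assouad} once for each term of \eqref{K}.

\medskip
\emph{The first term.} This part is classical. Fix $\phi\in C_0^\infty((0,1)^d)$ with $\|\phi\|=1$.
For an integer $J\ge1$, let $\phi_a(x)=c\,J^{-\beta}\phi(dJx-a)$, $a\in\{0,\dots,J-1\}^d$. Each linear
combination $S$ of these functions satisfies
\begin{equation}\label{bump}
\|S\|_\beta\le CJ^\beta\|S\| .
\end{equation}
For integer $\beta$ this holds because the supports are disjoint, and the general case follows by
H\"older's inequality. So $\sum_a\pm\phi_a\in W_\beta$ for small $c$. A hyperplane meets at most
$CJ^{d-1}$ of the supports, and $|R(\phi_a)|\le CJ^{-\beta-d+1}$. The mean of $I(\phi_a)$ over $a$ is
therefore at most $CnJ^{-\gamma}$. For $J=\lceil n^{1/\gamma}\rceil$, at least half of the numbers
$I(\phi_a)$ are bounded by a constant, and \eqref{assouad} gives $\cR\ge c\,n^{-2\beta/\gamma}$.

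Note also that for $J=2m+2$ some nonzero combination of the $\phi_a$ is orthogonal to all the
trigonometric polynomials in Remark~\ref{R:FP}. With \eqref{bump}, this proves the bound stated there.

\medskip
\emph{The third term.} Let $k=k_0+\lceil(4d^2m)^{d/(d-1)}\rceil$, with $k_0$ as in
Lemma~\ref{L:ghost}. Apply that lemma to the form of Lemma~\ref{L:forms}(i). The Fourier transform of
the resulting function $u$ vanishes on all the lines $\bbr\nu$, $\nu\in V_m$, so $I(u)=0$. Using
\eqref{assouad} with the single function $c\,k^{-\beta}u$, we get $\cR\ge c\,m^{-2\beta d/(d-1)}$.

\medskip
\emph{The second term.} By the previous step we may assume that $\ln n\le m$. Put
\[
k=k_0+\lceil3\ln n\rceil,\qquad J=\lceil B\,m\,k^{1/(d-1)}\rceil,\qquad \rho_0=\frac{J}{2C_3},
\]
where $C_3$ comes from Lemma~\ref{L:ghost}. Take $Q$ and $t_k$ from Lemma~\ref{L:forms}(ii). Since
$k\le Cm$, a large enough constant $B$ ensures that $J\ge k$ and $\rho_0t_k\ge2C_3k$.
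Lemma~\ref{L:ghost} associates a function $u$ on $\bbr^{d-1}$ with $Q$, and a function $v$ on $\bbr$
with the form $z_1^J$. Let $w(x)=v(x_1)u(x')$. Then $w$ is supported in the unit ball, $\|w\|=1$ and
$\|w\|_\beta\le CJ^\beta$.

Let $\nu\in V_m$ and consider $\wt w(\rho\nu)=\wt v(\rho\nu_1)\,\wt u(\rho\nu')$. If $|\nu'|\le t_k$,
it vanishes for all $\rho$. If $|\nu'|>t_k$, we apply \eqref{decay} to $v$ for small $\rho$ and to $u$
for large $\rho$, bounding the other factor by $1$:
\[
|\wt w(\rho\nu)|\le2^{-J}\quad(|\rho|\le\rho_0),\qquad
|\wt w(\rho\nu)|\le\Bigl(\frac{\rho_0}{2|\rho|}\Bigr)^k\quad(|\rho|>\rho_0).
\]
Fourier inversion gives $|R(w)(\nu,s)|\le CJ2^{-k}$ for all $s$. Here $J\le Cm^2\le Cn$ and
$2^{-k}\le n^{-2}$, so $I(w)\le C$. By \eqref{assouad} with the single function $c\,J^{-\beta}w$,
\[
\cR\ge c\,J^{-2\beta}\ge c\,m^{-2\beta}(\ln n)^{-2\beta/(d-1)} .
\]
Together, the three bounds give $\cR\ge cK^{-2\beta}$. \qed

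\appendix
\section{Appendix}

\subsection{Discretization of the Radon transform}

\begin{lemma}\label{L:radon}
Let $S\in W_\beta$. For each $\nu\in\bbs$, the function $R(S)(\nu,\cdot)$ has a continuous version. If
$q\ge m$, the errors
$b_\rho(\nu)=h_\nu\sum_{l=1}^qR(S)(\nu,s_{\nu,l})e^{-i\rho s_{\nu,l}}-\wt S(\rho\nu)$ satisfy
\[
\int_0^{q/8}\|b_\rho\|_V^2\dd\rho\le C\,q^{-2\beta}m^{1-d}.
\]
\end{lemma}

\begin{proof}
Because of the support condition, $\wt S=\wt S*\chi$ for a fixed Schwartz function $\chi$. Put
$\Psi(z)=(1+|z|^2)^\beta|\wt S(z)|^2$. The Cauchy--Schwarz inequality gives
$\Psi(z)\le C\int(1+|z-\zeta|)^{-d-1}\Psi(\zeta)\dd\zeta$. Hence, for any positive measure $\varkappa$
on $\bbr^d$,
\begin{equation}\label{trace}
\int\Psi\dd\varkappa\le C\sup_{\zeta}\varkappa\{z:|z-\zeta|\le1\}.
\end{equation}
The Fourier transform of $R(S)(\nu,\cdot)$ is $t\mapsto\wt S(t\nu)$. Taking for $\varkappa$ the length
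on $\bbr\nu$ and using $\beta>1/2$, we see that this transform is integrable. So $R(S)(\nu,\cdot)$ has
a continuous version, which vanishes for $|s|\ge1$.

The sum defining $b_\rho(\nu)$ may thus be extended to all $l\in\bbz$. By Poisson's formula, for
almost all $\rho$,
\[
|b_\rho(\nu)|\le\sum_{l\ne0}|\wt S(\rho_l\nu)|,\qquad \rho_l=\rho+2\pi l/h_\nu .
\]
For $0\le\rho\le q/8$ we have $|\rho_l|\ge|l|q/2$, and the $\rho_l$ range over disjoint intervals. As
$\sum_{l\ne0}|l|^{-2\beta}<\infty$, the Cauchy--Schwarz inequality yields
\[
\int_0^{q/8}\|b_\rho\|_V^2\dd\rho\le\frac{Cq^{-2\beta}}{M}\sum_{\nu\in V_m}\int_{|t|\ge m/2}\Psi(t\nu)\dd t .
\]
The directions $\nu$ for which $\{t\nu:|t|\ge m/2\}$ meets a given unit ball all lie within $4/m$ of
one line through the origin. By \eqref{count} there are at most $Cm$ of them, and each contributes a
length of at most $2$. So \eqref{trace} bounds the right-hand side by $Cq^{-2\beta}m/M$.
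\end{proof}

\subsection{Divisibility of interpolation determinants}

The following is Salberger's estimate \cite{Sa} in the simplest case, that of projective space;
compare \cite[Sections 2 and 3.2]{CCDN}. We include the proof.

\begin{lemma}\label{L:det}
Let $k\ge1$, $N=\dim H_k$ and $x^{(1)},\dots,x^{(N)}\in\bbz^d$. If
$\Delta=\det\bigl((x^{(l)})^\alpha\bigr)_{l\le N,\,|\alpha|=k}$ is not zero, then
\[
\ln|\Delta|\ge\frac{d-1}{d}\,kN\ln k-CkN .
\]
\end{lemma}

\begin{proof}
Put $b=d-1$. We may assume that the vectors are primitive, since this does not increase $|\Delta|$.
Fix a prime $p$ and group the vectors by their images in $\mathbb P^b(\bbf_p)$. There are at most
$(p+1)^b$ classes.

Within a class, one of the coordinates is always prime to $p$. Divide each vector by this coordinate,
which does not change the $p$-adic valuation $v_p(\Delta)$. The other coordinates take the form
$a+py^{(l)}$, where $a\in\bbz^b$ depends only on the class and $y^{(l)}$ is $p$-integral. The
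corresponding row is then
\[
\sum_{\kappa\in\bbz_{\ge0}^b}p^{|\kappa|}\,(y^{(l)})^\kappa\,w_\kappa ,
\]
with integer row vectors $w_\kappa$ which depend only on the class. When the determinant is expanded
by multilinearity, a nonzero term must use distinct $\kappa$ for the rows of one class.

There are at most $(t+b)^b/b!$ indices with $|\kappa|\le t$. So the $i$th smallest value of $|\kappa|$
is at least $(b!\,i)^{1/b}-b$, and a class of $u$ rows contributes at least
$\frac bd(b!)^{1/b}u^{d/b}-bu$ to the valuation of each term. By convexity, and since $b!\,N\ge k^b$,
\[
v_p(\Delta)\ge\frac bd\,\frac{(b!)^{1/b}N^{d/b}}{p+1}-bN\ge\frac bd\,\frac{kN}{p+1}-bN .
\]
Multiply by $\ln p$ and sum over $p\le k$. The estimates of Mertens and Chebyshev,
$\sum_{p\le k}\frac{\ln p}{p+1}=\ln k+O(1)$ and $\sum_{p\le k}\ln p=O(k)$, finish the proof.
\end{proof}

\subsection{Forms and functions with prescribed zeros}

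\begin{lemma}\label{L:forms}
{\rm(i)} For $k\ge(4d^2m)^{d/(d-1)}$, some nonzero element of $H_k$ vanishes on $V_m$.

{\rm(ii)} For $k\ge1$, put $t_k=k^{(d-2)/(d-1)}/(4d^2m)$. There is a nonzero real form $Q$ of degree
$k$ in $d-1$ variables such that $Q(\nu')=0$ for all $\nu=(\nu_1,\nu')\in V_m$ with $|\nu'|\le t_k$.
\end{lemma}

\begin{proof}
Let $1\le b\le d$ and $r=k^{(b-1)/b}/(4b)$. The number of nonzero $j\in\bbz^b$ with $|j|\le r$ is at
most
\[
(3r)^b<\frac{k^{b-1}}{(b-1)!}\le\binom{k+b-1}{b-1}.
\]
So a nonzero form of degree $k$ in $b$ variables vanishes at all of them, and also at $0$. Each
$\nu\in V_m$ equals $j/|j|$ with $|j|\le dm$. Taking $b=d$ gives (i). Taking $b=d-1$ gives (ii), since
$|\nu'|\le t_k$ implies $|j'|\le dm\,t_k\le r$.
\end{proof}

\begin{lemma}\label{L:ghost}
There is $C_3\ge1$ with the following property. Let $1\le b\le d$, and let $Q$ be a nonzero real form
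of degree $k\ge k_0=\lceil\beta+d\rceil$ in $b$ variables. Then there is a real function $u$,
supported in $[-1/d,1/d]^b$, such that $\|u\|=1$, $\|u\|_\beta\le Ck^\beta$, $\wt u$ vanishes wherever
$Q$ does, and
\begin{equation}\label{decay}
|\wt u(z)|\le\min\Bigl\{1,\ \frac{C_3|z|}{k},\ \frac{C_3k}{|z|}\Bigr\}^k .
\end{equation}
\end{lemma}

\begin{proof}
Normalize $Q$ by $\max_{|z|=k}|Q(z)|=1$, and define $u_0$ by
\[
\wt u_0(z)=Q(iz)\prod_{l=1}^b\Bigl(\frac{\sin(z_l/(2kd))}{z_l/(2kd)}\Bigr)^{2k}.
\]
Thus $u_0$ is $Q(\partial)$ applied to a product of B-splines. It is real and supported in
$[-1/d,1/d]^b$. The product above is at most $\min\{1,Ck/|z|\}^{2k}$ everywhere, and at least $C^{-k}$
for $|z|\le k$. Hence
\[
|\wt u_0(z)|\le\min\{|z|/k,\ Ck/|z|\}^k,\qquad \|u_0\|\ge C^{-k},
\]
where the second bound uses the remark after \eqref{classical}. Put $u=u_0/\|u_0\|$. Its support has
volume at most $1$, so $|\wt u|\le1$, and \eqref{decay} follows. Finally, the region $|z|\le2C_3k$
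contributes at most $Ck^{2\beta}$ to $\|u\|_\beta^2$. By \eqref{decay}, its complement contributes at
most $Ck^{2\beta+b}4^{-k}\le C$.
\end{proof}

\end{document}
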